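\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\g}{\,\vert\,}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}

\title{How Much Identifiability Does\\ the Population-Prior Update Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle form of simulation-based empirical Bayes repeatedly replaces a prior by the population average of its posteriors. Shen, Cai, Zhang and Blei prove that these priors converge in KL divergence when the simulator obeys an inverse data-processing inequality for KL. That hypothesis forces the simulator to disclose the latent variable exactly with positive probability. We assume only a modulus $b$: a prior at Hellinger distance $s$ from the truth has marginal KL divergence at least $s^2b(s)^2$. For every nondecreasing $b$ bounded by a small absolute constant, we show that the worst-case KL error of the prior after $t$ rounds is $\exp\{-\Theta(\int_{1/\sqrt t}^1 b(s)\,\dd s/s)\}$. Convergence is therefore guaranteed exactly when $\int_0 b(s)\,\dd s/s$ diverges, and a constant modulus gives the rate $t^{-\Theta(b)}$. Uniform convergence of the relative error is equivalent to a lower bound on the Fisher information at the truth. Under the original hypothesis, we replace the geometric bound by the exact worst case and remove the assumption of finite initial divergence.
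\end{abstract}

\section{Introduction}

Our subject is the speed at which empirical Bayes learns a prior by averaging posteriors. As an example, suppose that each unit in a population has a type $z$ from a long or infinite list. An assay reports the correct type $99\%$ of the time. Otherwise it reports a random type, and it does not say which case occurred. The goal is to learn the distribution of types from the reports.

Simulation-based empirical Bayes (SBEB) solves such problems using only draws from the observation model \citep{Shen2026}. In each round it computes posteriors under the current prior and takes their average as the next prior. The main theorem of \citet{Shen2026} concerns the oracle form of this loop. It says that the KL divergence from the population prior shrinks like $(1-\lambda)^t$, provided that the simulator preserves a fraction $\lambda$ of the KL divergence between every two priors.

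The assay is very informative, yet it fails this hypothesis for every $\lambda>0$. As we will see, the hypothesis requires outputs that determine $z$ with certainty. This raises two questions. How weak can the identifiability assumption be if the priors are still to converge in KL divergence? And what rate does each level of identifiability give?

We answer both questions when identifiability is measured by a Hellinger modulus at the population prior. Theorem~\ref{thm:upper} gives an explicit rate for every modulus. Theorem~\ref{thm:lower} constructs a simulator that matches this rate, up to an absolute factor in the exponent. Together they give an integral test for convergence. They also show that the update can be polynomially slow even when the Fisher information is bounded below and the initial prior is arbitrarily close to the truth.

We then return to the hypothesis of \citet{Shen2026}. Theorem~\ref{thm:exact} strengthens their conclusion to a bound that holds with equality for an erasure simulator.

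\section{The population-prior update}

We set up the problem in two steps. We define the update, and then we state the guarantees that are already known.

\subsection{The oracle iteration}

Latent variables and observations take values in standard Borel spaces. The simulator is a Markov kernel $K(\dd x\g z)$, and $KP$ denotes the marginal induced by a prior $P$. The population prior is $P^\star$, which we assume is not a point mass. The population distribution is $G=KP^\star$. The symbol $\E$ and the norm $\|\cdot\|_2$ refer to the joint law $P^\star(\dd z)K(\dd x\g z)$ of $(Z,X)$.

Start from a prior $P_0$ with $P^\star\ll P_0$, and write $G_t=KP_t$. The oracle update is $P_{t+1}=\int P_t(\cdot\g x)\,G(\dd x)$. Equivalently,
\begin{equation}\label{eq:update}
\frac{\dd P_{t+1}}{\dd P_t}(z)=r_t(z),\qquad r_t(z)=\int\frac{\dd G}{\dd G_t}(x)\,K(\dd x\g z).
\end{equation}
Since $r_t>0$ almost surely under $P^\star$, we have $P^\star\ll P_t\ll P_0$ in every round. We track
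\[
\ell_t=\log\frac{\dd P^\star}{\dd P_t},\qquad D_t=\KL{P^\star}{P_t},\qquad d_t=\KL{G}{G_t},\qquad H_t=H(P_t,P^\star).
\]
Here $H(P,Q)^2=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$ is the squared Hellinger distance, so $H_t^2\le D_t$.

\subsection{Known guarantees}

When $D_0<\infty$, the update satisfies two classical descent inequalities,
\begin{equation}\label{eq:descent}
D_t-D_{t+1}\ge d_t,\qquad d_t-d_{t+1}\ge\KL{P_{t+1}}{P_t}.
\end{equation}
They go back to \citet{Csiszar1984}, and Appendix~\ref{app:proofs} recalls the short proofs. Summing the first and using the second gives
\begin{equation}\label{eq:marginal}
d_t\le\frac{D_0}{t+1},\qquad d_t\le\frac{2D_{\lfloor t/2\rfloor}}{t+1}.
\end{equation}

\citet{Shen2026} call the simulator \emph{$\lambda$-strongly prior-identifiable}, for $\lambda\in(0,1]$, if
\begin{equation}\label{eq:strong}
\lambda\,\KL{P}{Q}\le\KL{KP}{KQ}\quad\text{for all priors }P,Q.
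\end{equation}
Their Theorem~1 states that \eqref{eq:strong} and $D_0<\infty$ imply $d_t\le D_t\le(1-\lambda)^tD_0$.

\section{Sharp convergence rates for the oracle update}

The analysis has three stages. First, we find the worst-case rate under a Hellinger modulus. Next, we obtain a constant modulus from the Fisher information. Last, we find the exact worst case under \eqref{eq:strong}. Appendix~\ref{app:slow} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:proofs} contains the other proofs.

\subsection{Rates under a modulus of identifiability}

A prior can be close to $P^\star$ in Hellinger distance and far from it in KL divergence. This happens when it gives much too little mass to a rare set. The first result limits how quickly the update can create such a deficit. It holds for every simulator.

\begin{proposition}[Deficit bound]\label{prop:deficit}
Suppose that $D_0<\infty$. For $L\in[0,\infty)$, let $\tau_L=\E(\ell_0-L)_+$ and
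\[
\sigma_t=2\sqrt{D_0}+\big\|\min\{(\ell_0)_+,L\}\big\|_2+\sum_{i<t}\sqrt{2d_i}.
\]
Then $D_t-\tau_L\le H_t\,\sigma_t$ for all $t$. If $\E(\ell_0)_+^2<\infty$, this also holds with $L=\infty$ and $\tau_L=0$.
\end{proposition}

It is therefore enough for the data to control the Hellinger distance.

\begin{definition}[Stable identifiability]\label{def:stable}
A modulus is a nondecreasing function $b:(0,\infty)\to(0,1]$. The simulator is $b$-stable at $P^\star$, on a class of priors, if every $P\ne P^\star$ in the class satisfies
\[
b(s)^2s^2\le\KL{G}{KP},\qquad\text{where } s=H(P,P^\star).
\]
For $t\ge1$ we write $\cI_b(t)=\int_{1/\sqrt t}^1b(s)\,\dd s/s$.
\end{definition}

\noindent\textbf{Remark.} Condition \eqref{eq:strong} implies stability on all priors with $b\equiv\sqrt\lambda$. Definition~\ref{def:stable} relaxes it in three ways. One of the two priors is fixed at $P^\star$, the Hellinger distance replaces the prior KL divergence, and the constant may decay to zero near $P^\star$.

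\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $0<D_0<\infty$ and that the simulator is $b$-stable at $P^\star$ on a class containing the iterates.
\begin{enumerate}
\item[(a)] If $\int_0^1b(s)\,\dd s/s=\infty$, then $D_t\to0$.
\item[(b)] Suppose that $V_0=\E(\ell_0)_+^2<\infty$, and let $M=(2+\sqrt{V_0/D_0})^2$. For $t+1\ge M$,
\[
D_t\le\frac32\,D_0\exp\bigg\{-\frac25\int_{\sqrt{D_0/(t+1)}}^{\sqrt{D_0/M}}\frac{b(s)}{s}\,\dd s\bigg\}.
\]
In particular $D_t=O(e^{-2\cI_b(t)/5})$. If $b$ is constant, then for all $t\ge0$,
\begin{equation}\label{eq:poly}
D_t\le\frac32\,D_0\Big(\frac{M}{t+1}\Big)^{b/5}.
\end{equation}
\end{enumerate}
\end{theorem}

The next theorem shows that $\cI_b$ is the right quantity.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $b_0,C>0$ with the following property. For every modulus $b\le b_0$, there are a simulator on countable spaces and a population prior $P^\star$ such that:
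\begin{enumerate}
\item[(a)] The map $P\mapsto KP$ is injective, and the simulator is $b$-stable at $P^\star$ on all priors.
\item[(b)] For every $\varepsilon>0$ there are an initial prior, with $D_0\le\varepsilon$ and $\ell_0$ bounded, and a number $c'>0$ such that
\[
D_t\ge c'e^{-C\cI_b(t)},\qquad H_t^2\ge c'\,t^{-1}e^{-C\cI_b(t)}\qquad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}

The simulator is a chain of increasingly rare latent states. While the update restores mass to one depleted state, it depletes the later states further. At each link, only a small fraction of the KL divergence is removed. The rest moves down the chain.

The two theorems immediately give a criterion for convergence.

\begin{corollary}[Integral test]\label{cor:test}
Let $b\le b_0$ be a modulus. Then $b$-stability and $D_0<\infty$ guarantee $D_t\to0$ if and only if $\int_0^1b(s)\,\dd s/s=\infty$.
\end{corollary}

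For example, the modulus $b(s)=b_0\{\log(e+1/s)\}^{-\kappa}$ with $\kappa\ge0$ suffices exactly when $\kappa\le1$. For $\kappa>1$, the priors in Theorem~\ref{thm:lower} converge in total variation, because $b(H_t)H_t\le\sqrt{d_t}\to0$. They do not converge in KL divergence.

For a constant $b\le b_0$, the worst-case rate of $D_t$ is $t^{-\Theta(b)}$. By \eqref{eq:marginal} and $d_t\ge b^2H_t^2$, the worst-case rate of both $d_t$ and $H_t^2$ is $t^{-1-\Theta(b)}$. Thus neither geometric bound of \citet{Shen2026} extends to stable simulators.

\subsection{A criterion in terms of Fisher information}

Stability is a nonlinear and global condition, but a constant modulus follows from a linear condition at the truth. Define
\[
\gamma=\inf_f\frac{\operatorname{Var}\E[f(Z)\g X]}{\operatorname{Var}f(Z)},
\]
where $f$ ranges over nonconstant functions in $L^2(P^\star)$. This is the smallest fraction of the Fisher information about the prior that remains when $X$ is observed in place of $Z$.

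\begin{proposition}[Information implies stability]\label{prop:fisher}
If $\gamma>0$, then the simulator is stable at $P^\star$ on $\{P:P\ll P^\star\}$ with the constant modulus $b=\gamma/8$.
\end{proposition}

\begin{corollary}[Uniform convergence]\label{cor:uniform}
Fix $L>0$. Let $\rho_t$ be the supremum of $D_t/D_0$ over priors $P_0\ne P^\star$ with $e^{-L}P^\star\le P_0\le e^LP^\star$. Then, for $t\ge1$,
\[
(1-\gamma)^{2t}\le\rho_t\le\frac32\Big(\frac{12+2L}{t+1}\Big)^{\gamma/40}.
\]
Hence $\rho_t\to0$ if $\gamma>0$, and $\rho_t=1$ for all $t$ if $\gamma=0$.
\end{corollary}

Consider the assay from the introduction. Suppose it returns $z$ with probability $\alpha$ and otherwise draws from a distribution $\nu\le\kappa P^\star$. For centered $f$ we have $\E[f(Z)\g X=x]=\alpha f(x)P^\star(x)/G(x)$. It follows that $\gamma\ge\alpha^2/\{\alpha+(1-\alpha)\kappa\}$. The resulting guarantee depends neither on the number of types nor on the mass of the rarest type.

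\subsection{The exact rate under strong identifiability}

Geometric convergence under \eqref{eq:strong} has a simple cause. Some outputs disclose the latent variable, and these outputs refill any depleted set in one round.

\begin{proposition}[Disclosure]\label{prop:disclose}
Assume \eqref{eq:strong}, and let $P$ be a prior. There is a Borel set $B$ of outputs such that $P(\cdot\g x)$ is a point mass for every $x\in B$, and $K(B\g z)\ge\lambda$ for $P$-almost every $z$.
\end{proposition}

\begin{theorem}[Exact worst case]\label{thm:exact}
Assume \eqref{eq:strong} and $P^\star\ll P_0$, with $D_0=\infty$ allowed. Then, for $t\ge1$,
\[
d_t\le D_t\le-\log\big\{1-(1-\lambda)^t(1-e^{-D_0})\big\}.
\]
For every $\lambda$ and every finite value of $D_0$, there is an example in which the second inequality is an equality for all $t$.
\end{theorem}

The function $y\mapsto-\log(1-y)$ is strictly convex, so this bound is strictly smaller than $(1-\lambda)^tD_0$ whenever $\lambda<1$ and $D_0>0$. It is also at most $-\log\{1-(1-\lambda)^t\}$, however large $D_0$ is.

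\section{Related work}

\paragraph{Nonparametric EM.} The update \eqref{eq:update} is the EM algorithm for a mixing distribution \citep{Laird1978}, also known as the Richardson--Lucy iteration. Its convergence in infinite dimensions is studied by \citet{Resmerita2007} and \citet{Chae2018}, and surveyed by \citet{Clason2018}. These results concern the fitted marginals, or weak convergence of the priors under further assumptions. \citet{Aubin2022} derive a $1/t$ rate for the marginals from mirror descent.

The results closest to ours are those of \citet{Shen2026} and \citet{Hosseintabar2025}. The latter obtain geometric convergence by assuming $\KL{P^\star}{P}\le\kappa\,\KL{G}{KP}$ on a KL ball around $P^\star$, and they also allow inexact posteriors. In both papers, the hypothesis bounds the divergence whose convergence is then proved. Definition~\ref{def:stable} does not bound that divergence, and Proposition~\ref{prop:deficit} supplies the missing control from the dynamics. For other Bregman gradient methods in finite dimensions, \citet{Chirinos2026} prove linear rates under a restricted form of relative strong convexity.

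\paragraph{Missing information and slow convergence.} In parametric models, the fraction of missing information governs the local geometric rate of EM \citep{Dempster1977,Kunstner2021}. The lower bound in Corollary~\ref{cor:uniform} is this classical linearization. \citet{Dwivedi2020} find polynomial rates when the information is singular. In Theorem~\ref{thm:lower} with constant $b$, the information is bounded below: taking $P\to P^\star$ in Definition~\ref{def:stable} gives $\gamma\ge b^2/2$. The idea of a chain in which each state delays the next appears in the lower bound of \citet{Li2021} for softmax policy gradient. Our construction and its analysis are different.

\paragraph{Comparisons between divergences.} Bounds on KL divergence by Hellinger distance, under tail conditions on the likelihood ratio, are standard \citep{Wong1995,Kaji2026}. The proof of Proposition~\ref{prop:deficit} uses a pointwise inequality of this kind. The proof of Theorem~\ref{thm:upper} compares the loss of divergence with the length of a path, an idea familiar from \L ojasiewicz-type arguments \citep{Kurdyka1998} and from \citet{Otto2000}. Condition \eqref{eq:strong} says that the simulator is less noisy than an erasure channel; see \citet{Makur2018} for this order. \citet{Belzig2024} call the best $\lambda$ an expansion coefficient and show that it vanishes for a broad class of channels. Proposition~\ref{prop:disclose} is in the same spirit.

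\section{Discussion}

The guarantee for the oracle update depends sharply on how identifiability is measured. An inverse inequality for KL divergence gives a geometric rate, because the simulator sometimes discloses its input. An inverse inequality for Hellinger distance gives a polynomial rate and no more. If its constant decays near the truth, convergence in KL divergence is guaranteed exactly as long as $\int_0b(s)\,\dd s/s$ diverges.

These results have limits. The constants $2/5$ and $C$ in the exponents do not match, and the lower bound covers moduli $b\le b_0$. We treat the oracle update only, without sampling error or network error.

Finally, $\gamma=0$ whenever the posteriors have no atoms, as with a continuous prior observed through a likelihood density. Indeed, $\gamma\le\E\sum_iP^\star(A_i\g X)^2$ for every finite partition $(A_i)$, and the right side then tends to zero along refining partitions that separate points. For such simulators, Corollary~\ref{cor:uniform} rules out any uniform bound $D_t\le\varepsilon_tD_0$ with $\varepsilon_t\to0$. Rates of that form need further restrictions on the priors.

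\appendix

\section{Proofs}\label{app:proofs}

Write $u_t=\log(\dd G/\dd G_t)$ and $\psi(y)=y-1-\log y$. Note that $\psi(y)\ge(\sqrt y-1)^2$, $\E e^{-u_t}\le1$ and $\E e^{-\ell_t}\le1$.

\subsection*{Proof of the inequalities in \eqref{eq:descent}}

By \eqref{eq:update} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\ell_{t+1}=\ell_t-\log\E[e^{u_t}\g Z]\le\ell_t-\E[u_t\g Z].
\end{equation}
Taking expectations gives the first inequality.

For the second, let $R=G(\dd x)P_t(\dd z\g x)$. Its $z$-marginal is $P_{t+1}$, and its divergence from $P_t(\dd z)K(\dd x\g z)$ is $d_t$. By the chain rule, $d_t$ equals $\KL{P_{t+1}}{P_t}$ plus the divergence of $R$ from $P_{t+1}(\dd z)K(\dd x\g z)$. The last term is at least $d_{t+1}$ by data processing. \qed

\subsection*{Proof of Proposition~\ref{prop:deficit}}

We first bound $\ell_t$ from above. Since $u+e^{-u}-1\ge u_-^2/2$ for real $u$, we have $\E(u_i)_-^2\le2d_i$. Define
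\[
F_t=\min\{(\ell_0)_+,L\}+\sum_{i<t}\E[(u_i)_-\g Z].
\]
By \eqref{eq:jensen} and the triangle inequality,
\begin{equation}\label{eq:Ft}
(\ell_t)_+\le(\ell_0-L)_++F_t,\qquad\|F_t\|_2\le\sigma_t-2\sqrt{D_0}.
\end{equation}

Next we compare the two divergences. Put $\ell=\ell_t$ and $w=1-e^{-\ell/2}\le1$. Then $2\E w=H_t^2$ and $\E w^2\le H_t^2$. If $\ell\le0$, then $\ell=-2\log(1-w)\le2w+w^2$. If $\ell\ge0$, then $\ell/2\le e^{\ell/2}-1$ gives $\ell\le(2+\ell)w$. In both cases $\ell\le2w+w^2+\ell_+w_+$, so
\begin{equation}\label{eq:compare}
D_t\le2H_t^2+\E[\ell_+w_+].
\end{equation}
By \eqref{eq:Ft} and Cauchy--Schwarz, the last term is at most $\tau_L+H_t\|F_t\|_2$. Finally, $2H_t^2\le2\sqrt{D_0}\,H_t$. \qed

\medskip
We record one more consequence of \eqref{eq:compare}. Since $\ell_+\le(2+\ell_+)w_+$,
\begin{equation}\label{eq:sup}
D_t\le\{4+\sup(\ell_t)_+\}\,H_t^2.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:upper}}

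Fix $L$ as in Proposition~\ref{prop:deficit}, and put $\Delta_i=D_i-\tau_L$. Fix $t$ with $\Delta_t>0$. For $i\le t$, the numbers $s_i=\Delta_i/\sigma_i$ are positive and nonincreasing, and $s_i\le H_i$. Since $sb(s)$ is increasing, stability gives
\begin{equation}\label{eq:key}
sb(s)\le\sqrt{d_i}\qquad\text{for }0<s\le s_i.
\end{equation}

For $i<t$, split the interval $[s_{i+1},s_i]$ at $s'=\Delta_i/\sigma_{i+1}$. On the upper part, \eqref{eq:key} and \eqref{eq:descent} give
\[
\int_{s'}^{s_i}\frac{b(s)}s\,\dd s\le\sqrt{d_i}\,\Big(\frac1{s'}-\frac1{s_i}\Big)=\frac{\sqrt2\,d_i}{\Delta_i}\le\sqrt2\,\frac{\Delta_i-\Delta_{i+1}}{\Delta_i}\le\sqrt2\log\frac{\Delta_i}{\Delta_{i+1}}.
\]
On the lower part, $b\le1$ bounds the integral by $\log(s'/s_{i+1})=\log(\Delta_i/\Delta_{i+1})$. We sum over $i<t$ and use $1+\sqrt2\le5/2$:
\[
\int_{s_t}^{s_0}\frac{b(s)}s\,\dd s\le\frac52\log\frac{\Delta_0}{\Delta_t}.
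\]

Let $y=\sqrt{D_0/(t+1)}$. If $y<s_t$, then \eqref{eq:key} and \eqref{eq:marginal} bound the integral over $[y,s_t]$ by $\sqrt{d_t}/y\le1$. Therefore, whenever $y\le s_0$,
\begin{equation}\label{eq:master}
\Delta_t\le e^{2/5}\Delta_0\exp\bigg\{-\frac25\int_y^{s_0}\frac{b(s)}s\,\dd s\bigg\}.
\end{equation}

For (a), take $L$ finite. Either $\Delta_t\le0$ for some $t$, or \eqref{eq:master} holds for all large $t$. In both cases $\lim_tD_t\le\tau_L$. Since $\ell_0$ is integrable, $\tau_L\to0$ as $L\to\infty$.

For (b), take $L=\infty$. Then $\Delta_t=D_t$ and $s_0=\sqrt{D_0/M}$. There is nothing to prove if $D_t=0$. Otherwise \eqref{eq:master} and $e^{2/5}<3/2$ give the bound. Because $b\le1$, its integral differs from $\cI_b(t)$ by a bounded amount. For constant $b$ the bound is \eqref{eq:poly}, which follows from $D_t\le D_0$ when $t+1<M$. \qed

\subsection*{Proof of Proposition~\ref{prop:fisher}}

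Let $Tf=\E[f(Z)\g X]$. Since $T$ preserves means and $\gamma\le1$, we have $\E(Tf)^2\ge\gamma\E f^2$ for all $f\in L^2(P^\star)$. Let $h=\dd P/\dd P^\star$, $v=Th$ and $d=\KL{G}{KP}=\E\psi(v)$. With $\Lambda=4/\gamma$, decompose
\[
h-1=f+g,\qquad f=\min\{h,\Lambda\}-1,\qquad g=(h-\Lambda)_+.
\]

We first bound $\E g$. For $s\ge\Lambda$, let $\pi_s=T\mathbf 1\{h>s\}$, so that $\pi_s\le\min\{1,v/s\}$. Then
\[
\gamma P^\star(h>s)\le\E\pi_s^2\le\E[\pi_s;\,v>2]+\frac2sP^\star(h>s).
\]
Since $2/s\le\gamma/2$, this gives $P^\star(h>s)\le(2/\gamma)\E[\pi_s;\,v>2]$. We integrate over $s\ge\Lambda$. Using $Tg\le v$, and $v\le7\psi(v)$ for $v\ge2$, we get
\[
\E g\le\frac2\gamma\E[v;\,v>2]\le\frac{14d}\gamma.
\]

Next we bound $\E f^2$. We have $Tf=v-1-Tg$ and $-1\le Tf\le\Lambda-1$. Where $Tf\ge0$, it is at most $\min\{v,\Lambda\}-1$. On $[1,\infty)$ the function $\psi$ is increasing and $\psi(y)\ge(y-1)^2/(2y)$, so there $(Tf)^2\le2\Lambda\psi(v)$. Where $Tf<0$, we have $|Tf|\le(1-v)_++\min\{1,Tg\}$, so $(Tf)^2\le4\psi(v)+2Tg$. As $\Lambda\ge4$,
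\[
\gamma\E f^2\le\E(Tf)^2\le2\Lambda d+2\E g\le36d/\gamma.
\]
Finally, $(\sqrt h-1)^2\le f^2+g$ pointwise. Hence $H(P,P^\star)^2\le50d/\gamma^2\le(8/\gamma)^2d$. \qed

\subsection*{Proof of Corollary~\ref{cor:uniform}}

For $y\ge0$ we have $(2+y)e^{-y}\ge2-y$, which rearranges to $y^2\le(2+y)(y+e^{-y}-1)$. Thus $\ell_0\le L$ implies $V_0\le(2+L)D_0$, and so $M\le12+2L$. If $\gamma>0$, the upper bound follows from Proposition~\ref{prop:fisher} and \eqref{eq:poly}. If $\gamma=0$, it follows from $D_t\le D_0$.

For the lower bound, let $T^*$ be conditional expectation given $Z$, which is the adjoint of $T$. The densities $h_t=\dd P_t/\dd P^\star$ satisfy $h_{t+1}=h_t\,T^*(1/Th_t)$. Take $h_0=1+\varepsilon f$, where $f\ne0$ is bounded and centered. For fixed $t$, induction gives
\[
h_t=1+\varepsilon(I-T^*T)^tf+O(\varepsilon^2)
\]
in the supremum norm. Since $D_t=\E\psi(h_t)$, the ratio $D_t/D_0$ tends to $\|(I-T^*T)^tf\|_2^2/\|f\|_2^2$ as $\varepsilon\to0$. On centered functions, $I-T^*T$ is self-adjoint and nonnegative, with norm $1-\gamma$. Bounded functions are dense, so the supremum of the limit over $f$ is $(1-\gamma)^{2t}$. \qed

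\subsection*{Proof of Proposition~\ref{prop:disclose}}

For a Borel set $A$ of latent values, let $B_A=\{x:P(A\g x)=1\}$. We claim that $K(B_A\g z)\ge\lambda$ for $P$-almost every $z\in A$. This is clear if $P(A)=1$.

Otherwise, take any $A'\subseteq A$ with $P(A')>0$. Let $Q=P(\cdot\g A')$ and $Q_\varepsilon=\varepsilon Q+(1-\varepsilon)P(\cdot\g A^c)$. Then $\KL{Q}{Q_\varepsilon}=\log(1/\varepsilon)$, and \eqref{eq:strong} reads
\[
\lambda\le\int\frac{-\log\{\varepsilon+(1-\varepsilon)\omega(x)\}}{\log(1/\varepsilon)}\,KQ(\dd x),\qquad\omega(x)=\frac{P(A^c\g x)\,P(A')}{P(A'\g x)\,P(A^c)}.
\]
The integrand is at most one, and it tends to $\mathbf 1\{\omega=0\}$ as $\varepsilon\to0$. The reverse Fatou lemma gives $KQ(B_A)\ge\lambda$. Since $A'$ was arbitrary, the claim follows.

Now take refining finite Borel partitions $\mathcal A_n$ that separate points. The sets $B_n=\bigcup_{A\in\mathcal A_n}B_A$ decrease, and $K(B_n\g z)\ge\lambda$ for almost every $z$. The same bound therefore holds for $B=\bigcap_nB_n$. For $x\in B$, the posterior gives mass one to a cell of each partition. The intersection of these cells has mass one and contains at most one point. \qed

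\subsection*{Proof of Theorem~\ref{thm:exact}}

Data processing gives $d_t\le D_t$. The other bound follows by iterating
\begin{equation}\label{eq:onestep}
e^{-D_{t+1}}\ge\lambda+(1-\lambda)e^{-D_t},
\end{equation}
which we now prove.

Apply Proposition~\ref{prop:disclose} to $P_t$. For $x\in B$, let $\zeta(x)$ be the location of the posterior point mass. This map is measurable, because $\{\zeta\in A\}=B\cap B_A$. On the event $X\in B$ we have $Z=\zeta(X)$ almost surely under $P_t(\dd z)K(\dd x\g z)$, and hence also under the true joint law. Since $e^{u_t(x)}=\int e^{\ell_t(z)}P_t(\dd z\g x)$, we also have $u_t(X)=\ell_t(Z)$ on this event.

Let $\chi(x)=\lambda/K(B\g\zeta(x))$ on $B$ and $\chi=0$ elsewhere. Under both joint laws, $0\le\chi(X)\le1$ almost surely, and $\chi(X)$ has conditional mean $\lambda$ given $Z$. By the equality in \eqref{eq:jensen},
\[
e^{-\ell_{t+1}}=\E[e^{u_t-\ell_t}\g Z]=\lambda+\E[(1-\chi)e^{u_t-\ell_t}\g Z]\ge\lambda.
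\]
This proves \eqref{eq:onestep} if $\lambda=1$ or $D_t=\infty$.

In the remaining case, $u_t$ and $\ell_t$ are integrable. Let $\E'$ be expectation under the true joint law reweighted by $(1-\chi)/(1-\lambda)$. Under $\E'$, the law of $Z$ is still $P^\star$. We apply Jensen's inequality to the exponential and then to the convex function $y\mapsto\log\{\lambda+(1-\lambda)e^y\}$:
\[
-D_{t+1}=\E\log\big\{\lambda+(1-\lambda)\E'[e^{u_t-\ell_t}\g Z]\big\}\ge\log\big\{\lambda+(1-\lambda)e^{\E'u_t-D_t}\big\}.
\]
Moreover $\E'e^{-u_t}\le(1-\lambda)^{-1}\int(1-\chi)\,\dd G_t=1$, so $\E'u_t\ge0$. This proves \eqref{eq:onestep}.

For equality, let the simulator return $z$ with probability $\lambda$ and an erasure symbol otherwise. It satisfies \eqref{eq:strong} with equality, and $P_{t+1}=\lambda P^\star+(1-\lambda)P_t$. Take $P_0=(1-a)P^\star+aQ$, where $0\le a<1$ and $Q$ is singular to $P^\star$. Then $1-e^{-D_t}=(1-\lambda)^ta$ for all $t$. \qed

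\section{The slow simulator: proof of Theorem~\ref{thm:lower}}\label{app:slow}

Let $\theta=0.99$, and let $(\beta_k)_{k\ge0}$ be a sequence with
\begin{equation}\label{eq:beta}
0<\theta\beta_k\le\beta_{k+1}\le\beta_k\le\bar\beta\le\tfrac12.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Numbered constants are absolute and fixed. None of them depends on the sequence or on $\bar\beta$. At finitely many points below, we require the absolute constant $\bar\beta$ to be small enough.

\paragraph{Step 1: Construction.} For each $k\ge0$, block $k$ consists of three latent states $\sA_k,\sB_k,\sS_k$. There are shared outputs $\sX_k,\sY_k$ and private outputs $\sB'_k,\sS'_k$. Put $m_k=4^{-k}m_0$. The true joint law $W(z,x)$ has the following nonzero entries.
\begin{center}
\begin{tabular}{lcccc}
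\toprule
 & $\sX_k$ & $\sY_k$ & $\sB'_k$ & $\sS'_k$\\
\midrule
$\sA_k$ & $m_k$ & & & \\
$\sB_k$ & $m_k$ & $(1+\beta_k)m_k$ & $\beta_k^2m_k$ & \\
$\sS_k$ & & $\beta_k^2m_k$ & & $\beta_k^4m_k$\\
$\sA_{k+1}$ & & $(1-\beta_k)m_k$ & & \\
\bottomrule
\end{tabular}
\end{center}
We choose $m_0\le1$ so that the total mass is one. The marginals of $W$ are $P^\star$ and $G$, and the simulator is $K(x\g z)=W(z,x)/P^\star(z)$. Thus $P^\star(\sA_k)\asymp P^\star(\sB_k)\asymp m_k$ and $P^\star(\sS_k)\asymp\beta_k^2m_k$. Every nonzero probability $K(x\g z)$ of a shared output is at least $1/5$.

For a prior $P$, put $h=P/P^\star$ and $v=KP/G$. Then $v(\sB'_k)=h(\sB_k)$, $v(\sS'_k)=h(\sS_k)$, and
\begin{equation}\label{eq:v}
\begin{split}
v(\sX_k)&=\tfrac12\{h(\sA_k)+h(\sB_k)\},\\
v(\sY_k)&=\frac{(1+\beta_k)h(\sB_k)+\beta_k^2h(\sS_k)+(1-\beta_k)h(\sA_{k+1})}{2+\beta_k^2}.
\end{split}
\end{equation}
So $v$ determines $h$, and $P\mapsto KP$ is injective. Also $\KL{P^\star}{P}=\sum_zP^\star\psi(h)$ and $\KL{G}{KP}=\sum_xG\psi(v)$.

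\paragraph{Step 2: Stability.} Write $d=\KL{G}{KP}$ and $H^2=H(P,P^\star)^2=\sum_ke_k$, where $e_k$ is the contribution of block $k$. We have
\[
h(\sA_k)-1=2\{v(\sX_k)-1\}-\{v(\sB'_k)-1\},
\]
and $(\sqrt{1+y}-1)^2\asymp\min\{y^2,|y|\}$ for $y\ge-1$. Hence $\beta_k^2e_k$ is at most $C$ times the sum of $G(\sqrt v-1)^2$ over the outputs $\sX_k,\sB'_k,\sS'_k$. It follows that
\begin{equation}\label{eq:blocks}
\sum_k\beta_k^2e_k\le Cd.
\end{equation}

The $P$-mass of block $k$ is at most $5KP(\{\sX_k,\sY_k\})$, and $v\le2+2\psi(v)$. So the blocks $k>j$ have total mass at most $C(m_j+d)$ under $P+P^\star$, and this bounds $\sum_{k>j}e_k$. Using \eqref{eq:blocks} for the blocks $k\le j$, we find a constant $C_1\ge1$ with
\begin{equation}\label{eq:stab}
H^2\le C_1(d/\beta_j^2+m_j)\qquad\text{for every }j\ge0.
\end{equation}

Given $H>0$, take the smallest $j\ge0$ with $C_1m_j\le H^2/2$. With $C_2=\sqrt{8C_1}$, we get $H\le C_22^{-j}$ and $\sqrt d\ge\beta_jH/C_2$. Now set $b_0=\bar\beta/C_2$. For a modulus $b\le b_0$, choose
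\begin{equation}\label{eq:choice}
\beta_k=C_2\max_{0\le i\le k}\theta^{k-i}\,b(C_22^{-i}).
\end{equation}
This sequence satisfies \eqref{eq:beta}, because $b$ is nondecreasing. It also gives $\sqrt d\ge b(C_22^{-j})H\ge b(H)H$. This proves part (a).

\paragraph{Step 3: Comparison measures and the initial prior.} For $n\ge1$, let $Q_n=q_nP^\star$ be the finite measure with
\[
q_n(\sA_k)=0\ \text{ and }\ q_n(\sB_k)=2\quad(k\ge n),\qquad q_n(\sS_{n-1})=1+\frac{1-\beta_{n-1}}{\beta_{n-1}^2},
\]
and $q_n=1$ elsewhere. By \eqref{eq:v}, the ratio $\bar v_n=KQ_n/G$ equals one except at three kinds of outputs. For $k\ge n$, we have $1\le\bar v_n(\sY_k)\le1+\beta_k$ and $\bar v_n(\sB'_k)=2$. In addition, $\bar v_n(\sS'_{n-1})=q_n(\sS_{n-1})$. Therefore
\begin{equation}\label{eq:delta}
\sum_xG\psi(\bar v_n)\le\delta_n:=C_3\beta_n^2m_n,
\end{equation}
and the total mass satisfies $1\le|Q_n|\le1+Cm_n$.

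For a large integer $J$ and a number $L\ge2$, both chosen in Step~9, let
\[
P_0=(1-e^{-L})\,Q_J/|Q_J|+e^{-L}P^\star.
\]
Then $\ell_0$ is bounded and $\ell_0\le L$. Since $\log|Q_J|\le|Q_J|-1$, the marginal divergence of $Q_J/|Q_J|$ is at most $\delta_J$. By convexity, $d_0\le\delta_J$. We have $\ell_0=L$ on the states $\sA_k$ with $k\ge J$, and $\ell_0\le\log|Q_J|$ elsewhere. Together with $D_0\ge P^\star(\sA_J)\psi(e^{-L})$, this gives
\begin{equation}\label{eq:D0}
(L-1)m_J\le D_0\le CLm_J.
\end{equation}

\paragraph{Step 4: Bounds that hold in every round.} Let $h_t$ and $v_t$ be the ratios for $P_t$. We claim that, for all $t$ and $k$,
\begin{equation}\label{eq:apriori}
\begin{gathered}
P_t(\text{block }k)\le Cm_k,\qquad h_t(\sB_k),\,h_t(\sS_k)\ge c\beta_k^2,\\
c\le v_t(\sX_k),\,v_t(\sY_k)\le C,\qquad c\le r_t\le C.
\end{gathered}
\end{equation}
The first three statements hold at $t=0$ by construction. For $t\ge1$, the prior $P_t$ is formed by dividing each mass $G(x)$ among the states that can emit $x$. This gives the first statement, and with it the upper bound on $v_t$. A state receives all the mass of its private output, which gives the second statement. The states that can emit a shared output $x$ together receive at least $G(x)$, so $v_t(x)\ge1/5$.

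The last statement follows from $r_t(z)=\sum_xK(x\g z)/v_t(x)$, because the private outputs of block $k$ are emitted with probability at most $\beta_k^2$.

\paragraph{Step 5: Phases and quiet rounds.} For $j\ge J$, let $t_j$ be the first round with $d_t\le\delta_j$. It is finite by \eqref{eq:marginal}, and $t_J=0$. Phase $j$ is the possibly empty set of rounds $t_j\le t<t_{j+1}$. In these rounds $\delta_{j+1}<d_t\le\delta_j$. Until Step~9, we fix a phase and write $\beta=\beta_j$ and $m=m_j$. By \eqref{eq:stab},
\begin{equation}\label{eq:Hm}
H_t^2\le Cm\qquad\text{for }t\ge t_j.
\end{equation}

Call $\sA_k$ \emph{depleted} in round $t$ if $h_t(\sA_k)\le\beta^2$. A depleted state has $e_k\ge cm_k$, whereas \eqref{eq:blocks} gives $e_k\le Cm$ for $k\le j$. So there is an absolute integer $N\ge1$ such that no $\sA_k$ with $k<j-N$ is depleted during the phase. We require $J>N$. For indices $k$ within $N+2$ of $j$, we have $\beta_k\asymp\beta$ and $m_k\asymp m$.

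Let $R_t=\sum_zP_t(r_t-1)^2$. Since $r_t\le C$, the second inequality in \eqref{eq:descent} gives
\[
R_t\le C\,\KL{P_{t+1}}{P_t}\le C(d_t-d_{t+1}).
\]
Hence the sum of $R_t$ over the phase is at most $C\beta^2m$. Call a round of the phase \emph{quiet} if $R_t\le\beta^{10}m$. At most $C\beta^{-8}$ rounds of the phase are not quiet.

For a signed measure $\mu$, let $\|\mu\|_t^2=\sum_z\mu(z)^2/P_t(z)$. Cauchy--Schwarz and $\sum_zP_t(r_t-1)=0$ give
\begin{equation}\label{eq:cs}
\Big|\sum_z\mu(r_t-1)\Big|\le\min\{\|\mu\|_t,\,\|\mu-P_t\|_t\}\sqrt{R_t}.
\end{equation}
Let $P^{(n)}$ be $P^\star$ with the atoms $\sA_k$, $k\ge n$, removed. Suppose that $j-N\le n\le j+2$ and that no $\sA_k$ with $k<n$ is depleted. Then
\begin{equation}\label{eq:norm}
\|P^{(n)}-P_t\|_t^2\le Cm/\beta^2.
\end{equation}
To see this, split the states into three groups.
\begin{itemize}
\item On $\sA_k$ with $k<n$, and on $\sB_k,\sS_k$ with $k\le j$, we have $h_t\ge c\beta^2$. There $(h_t-1)^2/h_t\le C\beta^{-2}(\sqrt{h_t}-1)^2$, and \eqref{eq:Hm} applies.
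\item Each of $\sB_k,\sS_k$ with $k>j$ contributes at most $P^\star/h_t+P_t\le Cm_k/\beta_k^2$. These bounds decay geometrically by \eqref{eq:beta}.
\item Each $\sA_k$ with $k\ge n$ contributes $P_t(\sA_k)\le Cm_k$.
\end{itemize}

\paragraph{Step 6: Every quiet round has a depleted state near $j$.} Let $n=j+2$, and suppose that no $\sA_k$ with $k<n$ is depleted in a quiet round $t$. By \eqref{eq:apriori},
\[
\|Q_n-P^{(n)}\|_t^2\le\sum_{k\ge n}\frac{P^\star(\sB_k)}{h_t(\sB_k)}+\frac{P^\star(\sS_{n-1})}{\beta_{n-1}^4\,h_t(\sS_{n-1})}\le\frac{Cm}{\beta^4}.
\]
With \eqref{eq:norm} and \eqref{eq:cs}, this gives $\sum_zQ_n(r_t-1)\le C\beta^3m$. Now use $\log y\le y-1$ and the identity $\sum_xG\bar v_n/v_t=\sum_zQ_nr_t$:
\begin{align*}
d_t&=\sum_xG\log\frac{\bar v_n}{v_t}-\sum_xG\log\bar v_n\\
&\le\sum_zQ_n(r_t-1)+\sum_xG\psi(\bar v_n)\le C\beta^3m+\delta_{j+2}.
\end{align*}
We have $\delta_{j+2}\le\delta_{j+1}/4$ and $\delta_{j+1}\ge c\beta^2m$. For small $\bar\beta$, this contradicts $d_t>\delta_{j+1}$. So in every quiet round, some $\sA_k$ with $j-N\le k\le j+1$ is depleted.

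\paragraph{Step 7: A depleted state depletes the later states.} Put $\xi=1/v_t-1\ge-1$. By \eqref{eq:update},
\begin{equation}\label{eq:linear}
P^\star(z)\{r_t(z)-1\}=\sum_xW(z,x)\,\xi(x).
\end{equation}
Define $\Gamma_k=\sum_{i>k}P^\star(\sA_i)\{r_t(\sA_i)-1\}$. We show that, in a quiet round and for $j-N-1\le k\le j+1$,
\begin{equation}\label{eq:flux}
\Gamma_k\le C\beta^2m,\qquad\text{and}\qquad\Gamma_k\le-c\beta m\ \text{ if }\sA_k\text{ is depleted}.
\end{equation}

Both $\sS_k$ and $\sB_k$ have $P_t$-mass at least $c\beta^4m$. Since the round is quiet, $|r_t-1|\le C\beta^3$ at these two states. Applying \eqref{eq:linear} to them, with $\xi\ge-1$ at their private outputs, gives
\begin{equation}\label{eq:kkt}
\xi(\sY_k)\le C\beta^2,\qquad\xi(\sX_k)+(1+\beta_k)\xi(\sY_k)\le C\beta^2.
\end{equation}
Suppose that $\sA_k$ is depleted. Then \eqref{eq:v} and $v_t(\sX_k)\ge c$ give, for small $\bar\beta$,
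\[
v_t(\sY_k)\ge\frac{(1+\beta_k)\{2v_t(\sX_k)-\beta^2\}}{2+\beta_k^2}\ge\Big(1+\frac{\beta_k}2\Big)v_t(\sX_k).
\]
Thus $\xi(\sX_k)-\xi(\sY_k)\ge\beta_k/\{2v_t(\sY_k)\}\ge c\beta$. We insert this in the second inequality of \eqref{eq:kkt}. For small $\bar\beta$, it yields
\begin{equation}\label{eq:neg}
\xi(\sY_k)\le-c\beta\qquad\text{if }\sA_k\text{ is depleted}.
\end{equation}

Next, subtract \eqref{eq:linear} at $\sB_i$ from \eqref{eq:linear} at $\sA_i$, and sum over $i>k$. All series converge absolutely by \eqref{eq:apriori}. The terms in $\xi(\sX_i)$ cancel, leaving
\begin{align*}
\Gamma_k={}&(1-\beta_k)m_k\,\xi(\sY_k)-2\sum_{i>k}\beta_im_i\,\xi(\sY_i)\\
&-\sum_{i>k}\beta_i^2m_i\,\xi(\sB'_i)+\sum_{i>k}P^\star(\sB_i)\{r_t(\sB_i)-1\}.
\end{align*}
We bound the last three terms in turn. By \eqref{eq:apriori}, $\sum_im_i\xi(\sY_i)^2\le Cd_t\le C\beta^2m$, so Cauchy--Schwarz bounds the first by $C\beta^2m$. The second is at most $C\beta^2m$, because $\xi\ge-1$. By \eqref{eq:cs} and \eqref{eq:apriori}, the third is at most $C(m/\beta^2)^{1/2}\sqrt{R_t}\le C\beta^4m$. Hence
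\[
\Gamma_k\le(1-\beta_k)m_k\,\xi(\sY_k)+C\beta^2m.
\]
For small $\bar\beta$, \eqref{eq:flux} now follows from \eqref{eq:kkt} and \eqref{eq:neg}.

\paragraph{Step 8: One phase removes little divergence.} We first count the quiet rounds. Let
\[
\Phi_t=\sum_{k=j-N}^{j+1}\ \sum_{i>k}P^\star(\sA_i)\,\ell_t(\sA_i).
\]
Since $\ell_t=\psi(h_t)+1-h_t$, the bounds \eqref{eq:apriori} give $-Cm\le\Phi_t\le C(D_{t_j}+m)$ for all $t\ge t_j$. Since $\ell_{t+1}-\ell_t=-\log r_t\ge1-r_t$,
\[
\Phi_{t+1}-\Phi_t\ge-\sum_{k=j-N}^{j+1}\Gamma_k.
\]
In a quiet round, Step~6 and \eqref{eq:flux} show that the right side is at least $c\beta m$ when $\bar\beta$ is small. In any other round it is at least $-Cm$, because $r_t\le C$. The number of quiet rounds is therefore at most
\begin{equation}\label{eq:count}
C\,\frac{D_{t_j}+\beta^{-8}m}{\beta m}.
\end{equation}

We next bound the loss in a single round of the phase. By \eqref{eq:cs} and \eqref{eq:norm} with $n=j-N$,
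\begin{align*}
D_t-D_{t+1}=\sum_zP^\star\log r_t&\le\Gamma_{j-N-1}+\sum_zP^{(j-N)}(r_t-1)\\
&\le\Gamma_{j-N-1}+C\sqrt{mR_t}/\beta.
\end{align*}
In a quiet round this is at most $C\beta^2m$, by \eqref{eq:flux}. In any other round it is at most $Cm$, because $r_t\le C$ and $R_t\le C\beta^2m$. We sum over the phase, using \eqref{eq:count} and the bound $C\beta^{-8}$ on the number of other rounds:
\begin{equation}\label{eq:recursion}
D_{t_{j+1}}\ge(1-C_4\beta_j)\,D_{t_j}-C_4\beta_j^{-8}m_j.
\end{equation}

\paragraph{Step 9: Conclusion.} Require $C_4\bar\beta\le1/10$, and let $\Pi_j=\prod_{i=J}^{j-1}(1-C_4\beta_i)$. By \eqref{eq:recursion},
\[
\frac{D_{t_j}}{\Pi_j}\ge D_0-C_4\sum_{i\ge J}\frac{\beta_i^{-8}m_i}{\Pi_{i+1}}\ge D_0-C\beta_J^{-8}m_J.
\]
The last step holds because successive terms of the series have ratio at most $\theta^{-8}/3.6<1/3$. Choose $L=C_5\beta_J^{-8}$ with $C_5$ large. Then \eqref{eq:D0} gives
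\begin{equation}\label{eq:floor}
D_{t_j}\ge\tfrac12D_0\,\Pi_j\qquad\text{for all }j\ge J.
\end{equation}
It also gives $D_0\le C\beta_J^{-8}m_J$, which tends to zero as $J\to\infty$ by \eqref{eq:beta}. Fix $J>N$ so large that $D_0\le\varepsilon$.

It remains to convert phases into rounds. Since $r_t\ge c$, we have $\ell_t\le L+Ct$. So \eqref{eq:sup} gives
\begin{equation}\label{eq:DH}
D_t\le C(L+t)H_t^2.
\end{equation}
Combining \eqref{eq:Hm}, \eqref{eq:floor} and \eqref{eq:DH} with $\Pi_j\ge0.9^j$ yields $L+t_j\ge cD_0\,3.6^j$. Hence $t_j\ge2^j$ for all large $j$.

For large $t$, take $j=\lceil\log_2t\rceil$. Then $t\le t_j$, and
\[
D_t\ge D_{t_j}\ge\tfrac12D_0\exp\Big\{-2C_4\sum_{i<j}\beta_i\Big\}.
\]
By \eqref{eq:choice} and the monotonicity of $b$,
\[
\sum_{i<j}\beta_i\le C\sum_{i<j}b(C_22^{-i})\le C\int_{1/t}^{2C_2}\frac{b(s)}s\,\dd s\le C\{1+\cI_b(t)\}.
\]
The last step uses that the integral over $[1/t,1/\sqrt t]$ is at most the integral over $[1/\sqrt t,1]$. This proves the lower bound on $D_t$ for large $t$. Since $D_t$ is positive and nonincreasing, a smaller $c'$ extends it to all $t\ge1$. The bound on $H_t^2$ follows from \eqref{eq:DH}. \qed

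\end{document}
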